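# How many samples does regression on a rare event need? Sharp rates for nested risk computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many payoff simulations are needed to learn a conditional expectation on an event of probability $p$. The model has $d$ Gaussian risk factors, a risk horizon $T$, and an arbitrary bounded payoff with maturity $T'$. When $\log(1/p)$ is proportional to $d$, the minimax sample size is

$$\Big(1+\frac{2T}{T'-T}\,\frac{\log(1/p)}{d}\Big)^{d/2}$$

up to a factor $e^{o(d)}$. The lower bound holds even if the rare event is known and the design is adaptive. The upper bound is attained by a single regression on an i.i.d. Gaussian design, which is accurate on all events of probability $p$ at once. For a known event, we also construct least-squares bases of size $p^{-T/(T'-T)-\varepsilon}$ times a polynomial in $d$, and we show that this exponent is optimal.

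KEYWORDS: nested simulation, rare event, minimax regression, entropy power inequality

AMS CLASSIFICATION: 62G08, 65C05, 62C20, 94A17

## 1 Introduction

**Statement of the problem.** Fort, Gobet and Moulines [FGM17] compute

$$\mathcal I:=\mathbb E\big[f(Y,\phi_\star(Y))\,\big|\,Y\in\mathcal A\big],\qquad \phi_\star(Y):=\mathbb E[R\,|\,Y], \tag{1.1}$$

where $\mathcal A\subset\mathbb R^d$ has a small probability $p$. They run a Markov chain of length $M$ in $\mathcal A$ and regress $R$ on $L$ basis functions. Their error bound contains a statistical term $L/M$ and an approximation term. It does not say how large $L$ must be as $p$ decreases and $d$ grows, and the rate they derive from smoothness suffers from the curse of dimensionality. Their design also requires $\mathcal A$ to be specified in advance.

This leaves two questions. How many simulations does regression on a rare event really require? And how much is gained by knowing the event and placing the design inside it?

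We answer both in the Gaussian setting of their examples, with arbitrary dimension and payoff. Let $W$ be a $d$-dimensional Brownian motion and put

$$\kappa:=\frac{T}{T'-T},\qquad Y:=\frac{W_T}{\sqrt{T'-T}}\sim\pi:=\mathcal N(0,\kappa I_d),\qquad Y':=\frac{W_{T'}}{\sqrt{T'-T}}=Y+Z.$$

Throughout, $Z$ denotes a standard Gaussian vector. We assume that $R\in[0,1]$ and that $\mathbb E[R\,|\,Y,Y']=u(Y')$, where $u$ is an unknown measurable function. The answer to the first question is

$$\Lambda(d,p):=\Big(1+\frac{2\kappa\log(1/p)}{d}\Big)^{d/2}. \tag{1.2}$$

The answer to the second, when $\log(1/p)$ is proportional to $d$, is that nothing is gained in the worst case on the exponential scale. Theorem 6 gives the precise statement.

**Applications.** In risk management, $\phi_\star$ is the value of a portfolio at the horizon. A fitted proxy for it is reused for many stress scenarios. The most important rare sets, such as $\{\phi_\star>\text{Value at Risk}\}$, are not known before the regression is run. Our bound covers all these sets with one data set.

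**Literature background and our contributions.** Inner samples have been pooled by least squares [BDM15, FGM17], by kernel ridge regression [WWZ24] and by likelihood ratios [FS20]. Multilevel methods estimate a single risk measure at, or near, the Monte Carlo rate [GH19, LLSZ26]. These works study the rate in the simulation budget, with the model and the tail probability held fixed. We know of no earlier minimax result for the regression function in terms of rarity and dimension jointly.

Our main new ingredient is Proposition 1. It says that an error confined to an unknown rare set is always detected by a small, fixed family of linear statistics. Its proof combines a continuation lemma for Gaussian smoothings along a Markov chain with the entropy power inequality.

Several ideas come from elsewhere.

- Using the terminal state as regressor is the "regression later" of [GY04], and the estimator is of minimum-distance type [Yat85].
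- The chain in the proofs is the proximal sampler, analysed through the heat flow in [CCSW22].
- Approximating a score by low-degree polynomials, and then simulating a diffusion, is used for Gaussian mixtures in [GKL24]. Here the mixing measure is an arbitrary law on a ball of radius $O(\sqrt d)$.
- The eigenvalue count in Appendix A adapts the trace argument of [ABS15].
- The lower bound uses Shannon's random coding. An exponent analogous to $\kappa$ appears in the extraction of common randomness [BM11].

Our cost is the number of payoff simulations. We do not claim that the estimator or the bases can be computed efficiently, and the dimension above which Theorem 2 applies is very large.

## 2 Algorithm and complexity results

Write $P_tg(x):=\mathbb E\,g(x+\sqrt t Z)$ and $\mu P_t:=\mu*\mathcal N(0,tI_d)$. Thus $\phi_\star=P_1u$. Set

$$|\psi|^2_{\mathcal A}:=\mathbb E[\psi(Y)^2\,|\,Y\in\mathcal A].$$

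A *call* at a point $y'$ returns a variable in $[0,1]$ with mean $u(y')$, independently of the past. A draw of $R$ given $Y=y$, as in [FGM17], is a call at $y+Z$. For a rate $r>0$, define

$$\chi:=\tfrac12\log(1+2\kappa r),\qquad q_t:=\mathcal N\big(0,(\kappa(1+2r)+t)I_d\big).$$

Then $\Lambda(d,e^{-rd})=e^{\chi d}$. "For large $d$" means above a threshold that depends only on the fixed numerical parameters.

### 2.1 Algorithm

**Proposition 1.** *Let $\kappa,r,\varepsilon>0$. There exist $c>0$ and, for large $d$, a finite family $\mathcal G$ of functions on $\mathbb R^d$ such that:*

*(i) $\log|\mathcal G|\le e^{\varepsilon d}$, and each $g\in\mathcal G$ satisfies $0\le g\le e^{(\chi+\varepsilon)d}$ and $\int g\,\mathrm dq_1\le1$;*

*(ii) for every measurable $w:\mathbb R^d\to[-1,1]$,*

$$\max_{g\in\mathcal G}\Big|\int gw\,\mathrm dq_1\Big|<e^{-\varepsilon d}\quad\Longrightarrow\quad\pi\big(|P_1w|>e^{-cd}\big)\le e^{-rd}.$$

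*Proof.* See Sections 4.1–4.3. □

The vectors $(\int gv\,\mathrm dq_1)_{g\in\mathcal G}$, for measurable $v:\mathbb R^d\to[0,1]$, form a bounded set. Fix a finite set $\mathcal U$ of such functions $v$ whose vectors form an $e^{-\varepsilon d}/8$-net of that set in the maximum norm.

> **Algorithm 1: regression for all rare events, with $M$ data.**
>
> 1. For $m=1,\dots,M$, independently draw $Y^{(m)}\sim\mathcal N(0,\kappa(1+2r)I_d)$ and $Y'^{(m)}=Y^{(m)}+Z^{(m)}$. Let $R^{(m)}$ be a call at $Y'^{(m)}$.
> 2. Choose $\hat u\in\mathcal U$ minimizing $\displaystyle\max_{g\in\mathcal G}\Big|\frac1M\sum_{m=1}^MR^{(m)}g(Y'^{(m)})-\int g\hat u\,\mathrm dq_1\Big|$.
> 3. Return $\widehat\phi_M:=P_1\hat u$.

### 2.2 Error bounds for the estimation of $\phi_\star$

**Theorem 2.** *Let $\kappa,r,\varepsilon,c$ be as in Proposition 1, let $d$ be large, and let $M\ge e^{(\chi+5\varepsilon)d}$. For every $u$, with probability at least $1-e^{-d}$,*

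$$|\widehat\phi_M-\phi_\star|^2_{\mathcal A}\le e^{-2cd}+\frac{e^{-rd}}{\pi(\mathcal A)}\qquad\text{simultaneously for all }\mathcal A\text{ with }\pi(\mathcal A)>0. \tag{2.1}$$

*Proof.* See Section 4.4. □

The next lower bound applies to every design, including exact sampling or MCMC inside $\mathcal A$.

**Theorem 3.** *Let $\kappa,r_0>0$. There is a constant $C$ with the following property. If $\ell:=\log(1/p)$ satisfies $C\le\ell\le r_0d$, then there is a set $\mathcal A$ with $\pi(\mathcal A)=p$ such that every adaptive randomized procedure making at most $\Lambda(d,p)e^{-C\sqrt\ell}$ calls has*

$$\sup_u\mathbb E\,|\widehat\phi-\phi_\star|^2_{\mathcal A}\ge 9/128.$$

*This holds even if the procedure knows $\mathcal A$ and the calls are noiseless.*

*Proof.* See Section 4.5. □

When $\mathcal A$ is known, ordinary least squares on a suitable basis is enough.

**Theorem 4.** *Let $\kappa,\varepsilon>0$ and $\pi(\mathcal A)\ge p$. In each case below there is a space $\mathcal F$ of dimension $L$, depending on $\mathcal A$ but not on $u$, which approximates every $\phi_\star$ in the norm $|\cdot|_{\mathcal A}$ with the stated error.*

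*(a) For all $d$ and all $p,\delta\in(0,\frac12]$, the error is at most $3\delta$ and, with $C=C(\kappa,\varepsilon)$,*

$$L\le p^{-\kappa-\varepsilon}\Big(d+\log\frac1{p\delta}\Big)^{C\log(1/\delta)}.$$

*(b) For $p=e^{-rd}$ and large $d$, the error is at most $e^{-c'd}$, with $c'=c'(\kappa,r,\varepsilon)>0$, and $L\le e^{\varepsilon d}\Lambda(d,p)$.*

*Proof.* See Appendix A. □

By [FGM17, Theorem 1], least squares on $\mathcal F$ along any stationary chain for $\pi(\cdot\,|\mathcal A)$ has empirical risk at most $L/(4M)$ plus the squared approximation error. At fixed accuracy, part (a) therefore makes the required sample size polynomial in $d$, for every rare set.

### 2.3 Error bounds for the estimation of $\mathcal I$

**Corollary 5.** *On the event of Theorem 2, for all $\mathcal A$ and all $f$ that are $C_f$-Lipschitz in the second variable and for which (1.1) is finite,*

$$\Big|\mathbb E\big[f(Y,\widehat\phi_M(Y))\,\big|\,Y\in\mathcal A\big]-\mathcal I\Big|\le C_f\Big(e^{-2cd}+\frac{e^{-rd}}{\pi(\mathcal A)}\Big)^{1/2},$$

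*where the expectation is over $Y$ only.*

This follows from (2.1) and the Cauchy–Schwarz inequality. The set $\mathcal A$ may depend on $\phi_\star$ and on the data, and the remaining outer integral needs no further calls. Note that Theorem 3 concerns the function $\phi_\star$. One prescribed number $\mathcal I$ can be cheaper to estimate.

### 2.4 Optimal sample size

Let $N(d,p,\delta)$ be the least number of calls such that, for each $\mathcal A$ with $\pi(\mathcal A)\ge p$, some procedure guarantees $\mathbb E|\widehat\phi-\phi_\star|_{\mathcal A}^2\le\delta^2$ for every payoff. Let $N^{\rm all}(d,p,\delta)$ be the least number with which a single procedure guarantees, for every payoff,

$$\mathbb E\sup_{\pi(\math� A)\ge p}|\widehat\phi-\phi_\star|_{\mathcal A}^2\le\delta^2.$$

**Theorem 6.** *Fix $\kappa>0$ and $\delta\in(0,\frac14]$, and let $d\to\infty$.*

*(a) For every $r>0$,*

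$$\lim\frac1d\log N(d,e^{-rd},\delta)=\lim\frac1d\log N^{\rm all}(d,e^{-rd},\delta)=\frac12\log(1+2\kappa r).$$

*(b) If $\log d=o(\log(1/p))$ and $\log(1/p)=o(d)$, then $N(d,p,\delta)=p^{-\kappa+o(1)}$.*

*In both regimes, least squares with a design in $\mathcal A$ attains the exponent of $N$.*

*Proof.* We have $N\le N^{\rm all}$. Theorem 3 gives the lower bounds, because $9/128>1/16$ and because $\log\Lambda\sim\kappa\log(1/p)$ in (b). For the upper bound in (a), apply Theorem 2 with a rate $r'>r$, then let $r'\downarrow r$ and $\varepsilon\downarrow0$.

For the remaining claims, take an i.i.d. design from $\pi(\cdot\,|\mathcal A)$. By [GKKW02, Theorem 11.3], the truncated least-squares estimator on $\mathcal F$ has risk at most

$$C\frac{L(1+\log M)}M+8\inf_{\psi\in\mathcal F}|\psi-\phi_\star|^2_{\mathcal A}.$$

Now apply Theorem 4. □

We have not determined $N^{\rm all}$ in regime (b).

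## 3 Application: options on many assets in a rare event regime

Correlated geometric Brownian motions at time $T'$ are functions of $Y'$. After scaling, our results therefore cover any bounded claim on their values from time $T'$ onward. Examples include basket Puts, digital options and worst-of options.

Crude Monte Carlo needs about $1/p$ scenarios to visit $\mathcal A$ once. If $T\le T'/2$, as in the examples of [FGM17], then $\kappa\le1$ and $\chi<r$ for every $r$. Pricing accurately on *all* events of probability $e^{-rd}$ then takes exponentially fewer simulations than one such visit. If $T>T'/2$, then $\chi>r$ for small $r$, and the comparison is reversed.

The design need not meet the rare set at all. A half-space of $\pi$-probability $e^{-rd}$ has probability $e^{-rd/(1+2r)+o(d)}$ under the scenario law of Algorithm 1. Suppose $\kappa(1+2r)<1$, and run the algorithm with a rate slightly above $r$, a small $\varepsilon$, and the smallest $M$ allowed by Theorem 2. With high probability no training scenario lies in that half-space, yet the error on it is exponentially small.

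## 4 Proofs of the results of Section 2

We write $\mathsf H$ for differential entropy, $\mathsf N:=e^{2\mathsf H/d}/(2\pi e)$ for entropy power, $\mathsf I$ for mutual information and $\mathsf{KL}$ for relative entropy. We use four standard facts; see [DCT91] for the first two and [Bor82] for the last.

**(F1)** Let $B\sim\nu$ be bounded and independent of $W$, and let $X_t=B+W_t$. The score of $X_t$ is $s_t(x)=(m_t(x)-x)/t$, where $m_t(x)=\mathbb E[B|X_t=x]$. The Fisher information $J_t=\mathbb E|s_t(X_t)|^2$ is non-increasing, and

$$J_t=\frac dt-\frac{\mathbb E|B-m_t(X_t)|^2}{t^2},\qquad \frac{\mathrm d}{\mathrm dt}\mathsf H(X_t)=\frac{J_t}2.$$

For $t<t'$,

$$\mathbb E[X_t-X_{t'}|X_{t'}]=(t'-t)s_{t'}(X_{t'}),\qquad\mathbb E|s_t(X_t)-s_{t'}(X_{t'})|^2=J_t-J_{t'}.$$

**(F2)** If $X$ is square integrable and $Z$ is independent of $(X,V)$, then $h\mapsto\mathsf H(X+\sqrt hZ|V)$ is concave, and $\mathsf N(X+\sqrt hZ|V)\ge\mathsf N(X|V)+h$.

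**(F3)** For every event $\Omega$, $\ \mathbb P(\Omega)\log(1/\tilde{\mathbb P}(\Omega))\le\mathsf{KL}(\mathbb P\|\tilde{\mathbb P})+\log2$.

**(F4)** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_d$, $0\le\rho<1$, then

$$\mathbb P(Z\in S,Z'\in S')\ge\big(\mathbb P(Z\in S)\,\mathbb P(Z'\in S')\big)^{1/(1-\rho)}.$$

### 4.1 Continuation along a Markov chain

For a probability measure $\mu$ and $h>0$, the *$(\mu,h)$-chain* is the sequence $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ defined as follows. Draw $\xi_0\sim\mu$. Set $\zeta_j=\xi_j+\sqrt hZ_j$. Then draw $\xi_{j+1}$ from the law proportional to $e^{-|x-\zeta_j|^2/2h}\mu(\mathrm dx)$. Both $(\xi_j,\zeta_j)$ and $(\xi_{j+1},\zeta_j)$ have the law of $(\xi_0,\zeta_0)$.

Call $\mu$ *tame* if $\int|x|^2\mathrm d\mu\le d^3$. For large $d$, this implies $\mu(|x|>e^d)\le e^{-d}$. Let $\mathbb L:=e^{-d}\mathbb Z^d\cap[-e^d,e^d]^d$, so that $\log|\mathbb L|=O(d^2)$. For $|x|\le e^d$, let $[x]\in\mathbb L$ be obtained by rounding each coordinate toward zero. Then

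$$\|\mathcal N(x,hI_d)-\mathcal N([x],hI_d)\|_{L_1}\le e^{-d}\sqrt{d/h}. \tag{4.1}$$

The first lemma allows us to cross one step of the chain in either direction.

**Lemma 1.** *For each integer $D\ge1$ there are polynomials $c_\alpha^\pm$, indexed by multi-indices with $|\alpha|\le2D$, such that*

$$\mathbb E|c_\alpha^\pm(Z)|\le(D+1)3^{|\alpha|}/\sqrt{\alpha!},$$

*and with the following property. If $|g|\le1$, $a\ge15h$, $x\in\mathbb R^d$ and $F(z)=P_ag(x+\sqrt hz)$, then*

$$\Big\|F(Z)-\sum_\alpha c^+_\alpha(Z)\,\mathbb E\,\partial^\alpha F(Z)\Big\|_2\le2^{-D},\qquad\Big\|\mathbb EF(Z)-\sum_\alpha c_\alpha^-(Z)\,\partial^\alpha F(Z)\Big\|_2\le2^{-D}.$$

*Proof.* The function $F$ is the Ornstein–Uhlenbeck smoothing of a function bounded by one, with correlation $\sqrt{h/(a+h)}\le1/4$. Its Hermite component of degree $n$ therefore satisfies $\|F_n\|_2\le4^{-n}$. For the first inequality, take $c_\alpha^+=\mathrm{He}_\alpha/\alpha!$ when $|\alpha|\le D$, and $c_\alpha^+=0$ otherwise.

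For the second, let $\mathcal L=z\cdot\nabla-\Delta$, so that $\mathcal LF_n=nF_n$. Define $c_\alpha^-$ by

$$\sum_{k=0}^D(-1)^k\binom{\mathcal L}k=\sum_\alpha c^-_\alpha(z)\,\partial^\alpha.$$

This operator fixes $F_0$ and multiplies $F_n$, for $n\ge1$, by $(-1)^D\binom{n-1}D$. The error is thus at most $\sum_{n>D}2^{n-1}4^{-n}\le2^{-D}$.

It remains to bound the coefficients. Mehler's formula gives

$$e^{-y\cdot z}\lambda^{\mathcal L}e^{y\cdot z}=\exp\big((\lambda-1)\,y\cdot z+(1-\lambda^2)|y|^2/2\big)=:\sum_\alpha e_\alpha(\lambda,z)y^\alpha.$$

Hence $c^-_\alpha(z)=\sum_{k\le D}(-1)^k\partial_\lambda^ke_\alpha(1,z)/k!$. On the circle $|\lambda-1|=1$ we have $|1-\lambda^2|\le3$, and therefore

$$|e_\alpha(\lambda,z)|\le\prod_i\mathbb E\big(|z_i|+\sqrt3Z_i\big)^{\alpha_i}/\alpha_i!.$$

Conclude by Cauchy's estimate, Minkowski's inequality and $\mathbb E|Z_1|^n\le\sqrt{n!}$. □

Write $\omega_1=\zeta_0$, $\omega_2=\xi_1$, $\omega_3=\zeta_1$, and so on. The next lemma says that $e^{\varepsilon d}$ bits, chosen at the starting point, suffice to predict a smoothed function along the chain. This holds whatever the measure $\mu$.

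**Lemma 2.** *Fix $h,\varepsilon>0$ and $j\ge1$. Fix $a>15h$ if $j$ is odd, and $a>16h$ if $j$ is even. There exist $\eta>0$ and, for large $d$, a finite set $\mathcal C$ of functions on $(\mathbb R^d)^j$ with $\log|\mathcal C|\le e^{\varepsilon d}$, such that the following holds. For every tame $\mu$ and every $|g|\le1$, there is a measurable map $x\mapsto\psi_x\in\mathcal C$ for which the $(\mu,h)$-chain satisfies*

$$\mathbb P\big(|P_ag(\omega_j)-\psi_{\xi_0}(\omega_1,\dots,\omega_j)|>e^{-\eta d}\big)\le e^{-\eta d}.$$

*Proof.* Take $D=\lceil\theta d\rceil$ and $K=\binom{d+2D}{d}$. For large $d$, the ratio $d^{-1}\log K$ is as small as we wish if $\theta$ is small enough. We argue by induction on $j$.

Let $j=1$. On $\{|\xi_0|\le e^d\}$, expand $z\mapsto P_ag([\xi_0]+\sqrt hz)$ in orthonormal Hermite polynomials up to degree $D$. Round the coefficients, which lie in $[-1,1]$, to $e^{-d}\mathbb Z$. The error in $L_2(\mathcal N([\xi_0],hI_d))$ is at most $2^{-D}+e^{-d}\sqrt K$. There are at most $|\mathbb L|(3e^d)^K$ such approximants. For small $\theta$, Chebyshev's inequality and (4.1) give the claim.

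Let $j\ge2$. Use the sign $+$ if $j$ is odd and $-$ if $j$ is even. Put $b=a\pm h$ and $Z=\pm(\omega_j-\omega_{j-1})/\sqrt h$. One of the points $\omega_{j-1},\omega_j$ is some $\xi_i$, and $Z$ is standard Gaussian and independent of it. Lemma 1, applied conditionally on that point, gives

$$\Big\|P_ag(\omega_j)-\sum_\alpha c_\alpha^\pm(Z)\,h^{|\alpha|/2}\,\partial^\alpha P_bg(\omega_{j-1})\Big\|_2\le2^{-D}. \tag{4.2}$$

Choose $b'<b$ which still satisfies the hypothesis for the index $j-1$. Since $\|\partial^\alpha P_sg\|_\infty\le\sqrt{\alpha!}\,s^{-|\alpha|/2}$, we can write

$$h^{|\alpha|/2}\partial^\alpha P_bg=\sqrt{\alpha!}\,C_0^{|\alpha|}P_{b'}g_\alpha,\qquad|g_\alpha|\le1,\qquad C_0:=\max\big(1,\sqrt{h/(b-b')}\big).$$

Let $\eta'$ and $\mathcal C'$ be given by the induction hypothesis for $(j-1,b',\varepsilon/2)$. Choose $\theta$ so that $K\le e^{\varepsilon d/2}$ and $K(D+1)(3C_0)^{2D}\le e^{\eta'd/4}$ for large $d$.

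In the sum in (4.2), replace each $P_{b'}g_\alpha(\omega_{j-1})$ by its approximant from $\mathcal C'$. The resulting function belongs to a fixed set of cardinality at most $|\mathcal C'|^K$. Outside an event of probability $Ke^{-\eta'd}$, the replacement changes the sum by at most

$$e^{-\eta'd}\sum_\alpha|c_\alpha^\pm(Z)|\sqrt{\alpha!}\,C_0^{|\alpha|}.$$

This variable has mean at most $e^{-3\eta'd/4}$. Markov's inequality and (4.2) complete the induction. □

### 4.2 Decomposition of a smoothed measure

We now split any smoothed measure into components, each close in relative entropy to a member of a small fixed family. Property (4.4) says that the splitting hardly increases the rate at which noise produces entropy.

**Lemma 3.** *Fix $\varrho,k,\varepsilon,\varepsilon_1>0$ and $\varepsilon_0\in(0,\frac14)$. There exist a finite set $\mathcal T\subset[1-2\varepsilon_0,1-\varepsilon_0]$ and, for large $d$, a family $\mathcal M$ of tame absolutely continuous laws with $\log|\mathcal M|\le e^{\varepsilon d}$, such that the following holds.*

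*For every law $\nu$ on $\{|x|\le\varrho\sqrt d\}$, there are $t\in\mathcal T$, a random pair $(\Xi,\xi)$ with $\xi\sim\nu P_t$, and a measurable choice $\tilde\mu_\Xi\in\mathcal M$ for which*

$$\mathbb E\,\mathsf{KL}(\mu_\Xi\|\tilde\mu_\Xi)\le\varepsilon_1d, \tag{4.3}$$

$$\mathsf H(\xi+\sqrt kZ\,|\,\Xi)-\mathsf H(\xi\,|\,\Xi)\le\tfrac k2(J_t+\varepsilon_0d). \tag{4.4}$$

*Here $\mu_\Xi$ is the law of $\xi$ given $\Xi$, and $J_t$ is as in (F1).*

*Proof.* Let $h\le\min(k,\varepsilon_0/17)$ be small, to be fixed at the end. The time window contains $\lfloor\varepsilon_0/(17h)\rfloor$ consecutive intervals of length $17h$. Let $\mathcal T$ be the set of their left endpoints. Since $0\le J_t\le2d$ on the window, some $t\in\mathcal T$ satisfies, with $t':=t+17h$,

$$J_t-J_{t'}\le68hd/\varepsilon_0. \tag{4.5}$$

Run the $(\nu P_t,h)$-chain and set $\Xi=\xi_0$.

*Choice of $\xi$.* Put $C_h=\log(1+(\varrho^2+1)/h)$ and $n=\lceil C_h/(\varepsilon_0h)\rceil$. The Gaussian entropy bound and data processing give

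$$dC_h/2\ge\mathsf I(\Xi;\zeta_0)\ge\mathsf I(\Xi;\xi_1)\ge\mathsf I(\Xi;\zeta_1)\ge\dots\ge0.$$

Hence some $j\in\{1,\dots,n\}$ satisfies $\mathsf I(\Xi;\xi_j)-\mathsf I(\Xi;\zeta_j)\le\varepsilon_0hd/2$. Take $\xi=\xi_j$. By (F1), $\mathsf H(\zeta_j)-\mathsf H(\xi_j)\le hJ_t/2$. Adding these two bounds gives (4.4) with $h$ in place of $k$. The concavity in (F2) extends it to $k\ge h$.

*Choice of $\tilde\mu_\Xi$.* For each $i<j$, apply Lemma 2 at the point $\zeta_i$, with $a=16h$ and $\varepsilon/2$, to every coordinate of $m_{t'}/(\varrho\sqrt d)$. Rescale, and project the resulting vector on the ball of radius $\varrho\sqrt d$. This gives a function $\hat m_i$ of $(\zeta_0,\xi_1,\dots,\zeta_i)$, selected by $\Xi$. Put $\hat s_i=(\hat m_i-\zeta_i)/t'$. Then, uniformly in $\nu$,

$$\mathbb E|\hat s_i-P_{16h}s_{t'}(\zeta_i)|^2=o(1).$$

By Jensen's inequality and (F1), $\mathbb E|P_{16h}s_{t'}(\zeta_i)-s_{t+h}(\zeta_i)|^2\le J_{t+h}-J_{t'}$. Thus, for large $d$,

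$$\mathbb E|\hat s_i-s_{t+h}(\zeta_i)|^2\le2(J_{t+h}-J_{t'})+1. \tag{4.6}$$

Let $x_0=[\Xi]$ if $|\Xi|\le d$, and $x_0=0$ otherwise. Define a model for the path by

$$\zeta_0\sim\mathcal N(x_0,hI_d),\qquad\xi_{i+1}\sim\mathcal N(\zeta_i+h\hat s_i,hI_d),\qquad\zeta_{i+1}\sim\mathcal N(\xi_{i+1},hI_d).$$

Let $\tilde\mu_\Xi$ be the law of $\xi_j$ in this model. It is absolutely continuous and has second moment $O(d^2)$. It is determined by $t$, $j$, $x_0$ and at most $nd$ functions from Lemma 2. It therefore belongs to a fixed family $\mathcal M$ of the stated size.

*Relative entropy.* Apply the chain rule to the true path and the model path, given $\Xi$. The initial step contributes $\mathbb E|\Xi-x_0|^2/(2h)=O(1)$. The other forward steps contribute nothing. For a backward step,

$$\mathsf H(\xi_{i+1}|\zeta_i)=\tfrac d2\log(2\pi eh)+\mathsf H(\xi_0)-\mathsf H(\zeta_0).$$

Moreover, $\xi_{i+1}-\zeta_i$ has second moment $hd$, and its mean given the past is $hs_{t+h}(\zeta_i)$. Expanding the logarithm of the model's Gaussian density shows that this step contributes

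$$\mathsf H(\zeta_0)-\mathsf H(\xi_0)-\tfrac h2J_{t+h}+\tfrac h2\mathbb E|\hat s_i-s_{t+h}(\zeta_i)|^2\le h(J_t-J_{t'})+1,$$

by (F1) and (4.6). By (4.5), the total is at most $68nh^2d/\varepsilon_0+O(1)$. Since $nh^2\to0$ as $h\to0$, a small enough $h$ and data processing give (4.3). □

The next lemma is where formula (1.2) arises.

**Lemma 4.** *Let $\nu$ have bounded support and $\mathsf{KL}(\nu\|\pi)\le rd+\log4$. Let $t\in[\frac12,1]$ and $X\sim\nu P_t$. Suppose that $1/\mathsf N(X|V)\le J_t/d+2\varepsilon_0$ for some random variable $V$. Then*

$$\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(X|V)\,\|\,q_t\big)\le\frac d2\log\Big(1+\frac{2\kappa r}t\Big)+(1+2\kappa)\varepsilon_0d+3\kappa.$$

*Proof.* Let $B\sim\nu$, and put

$$a=\mathbb E|B|^2/d,\qquad N_0=\mathsf N(B),\qquad m=t+2\kappa r,\qquad s=\kappa+m,\qquad y=(a+t)/s.$$

The Gaussian entropy bound gives

$$\mathbb E|B-m_t(X_t)|^2/d\ge\mathsf N(B|X_t)=tN_0/\mathsf N(X_t)\ge tN_0/(a+t).$$

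By (F1), it follows that $stJ_t/d\le s-N_0/y$.

Next, $\mathsf{KL}(\nu\|\pi)=\frac d2[a/\kappa-1-\log(N_0/\kappa)]$. The hypothesis on $\nu$ therefore gives $\log(N_0/\kappa)\ge s(y-1)/\kappa-3/d$. Using $\log z\le z-1$ twice,

$$N_0/y\ge\kappa\big(1+\log(N_0/\kappa)-\log y\big)\ge\kappa+m(y-1)-3\kappa/d.$$

Consequently, $stJ_t/d\le m(2-y)+3\kappa/d$.

Write $n=\mathsf N(X|V)$. The relative entropy to be bounded equals $\frac d2[\log(s/n)+y-1]$, and

$$\log\frac sn+y-1\le\log\frac mt+\frac{st}{mn}+y-2\le\log\frac mt+\frac{3\kappa/d+2\varepsilon_0st}m.$$

Finally, $m\ge1/2$ and $st/m\le1+2\kappa$. □

### 4.3 Proof of Proposition 1

*Constants.* Put $H=e^{(\chi+\varepsilon)d}$ and $\beta=\varepsilon/(4(\chi+\varepsilon))$. Make the following choices in order. None of the numerical constants depends on $d$ or $w$.

1. Choose $\varepsilon_0\in(0,\frac14)$ such that $\frac12\log\big(1+\frac{2\kappa r}{1-2\varepsilon_0}\big)+(1+2\kappa)\varepsilon_0\le\chi+\varepsilon/4$.
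2. Choose $k<\varepsilon_0/17$, and then an integer $n\ge1$, such that
$$\Big(k\sum_{i=1}^ne^{-ikz}\Big)^{-1}\le z+\varepsilon_0\qquad\text{for all }z\in[\varepsilon_0,3]. \tag{4.7}$$
3. Apply Lemma 2 at the point $\zeta_n$, with step $k$, $a=16k$ and $\varepsilon/2$. This gives $\mathcal C$ and $\eta$. We may assume that $\eta\le\min(1,\varepsilon)$.
4. Put $b=(1-(1+k)^{-1/2})^{-1}$, $c=\eta/(48b)$ and $\varepsilon_1=\beta\eta/(16(n+1))$. Write $\delta=e^{-cd}$.
5. Choose $\varrho$ such that $\pi(|y|>\varrho\sqrt d)\le e^{-rd}/4$. Apply Lemma 3 with $\varepsilon/2$ to obtain $\mathcal T$ and $\mathcal M$.

*The family $\mathcal G$.* Given $t\in\mathcal T$, $\tilde\mu\in\mathcal M$, $\psi\in\mathcal C$ and a point $x$, run the $(\tilde\mu,k)$-chain from $\xi_0=x$. Define the sub-probability measures

$$\lambda^0_x:=\mathbb P_x\big(\zeta_n\in\cdot\,,\ \psi(\zeta_0,\dots,\zeta_n)\ge\delta/4\big),\qquad\lambda_x:=\lambda_x^0\wedge Hq_{t+k}.$$

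Let $\mathcal G$ consist of the densities of $\lambda_xP_{1-t-k}$ with respect to $q_1$, for all such choices with $x\in\mathbb L$. Since $q_{t+k}P_{1-t-k}=q_1$, property (i) holds for large $d$.

To prove (ii), suppose that $\pi(|P_1w|>\delta)>e^{-rd}$. After changing the sign of $w$ if necessary, the set

$$A=\{P_1w>\delta\}\cap\{|y|\le\varrho\sqrt d\}$$

has probability at least $e^{-rd}/4$. Apply Lemma 3 to $\nu=\pi(\cdot\,|A)$, obtaining $t$, $\Xi$, $\mu_\Xi$ and $\tilde\mu_\Xi$. Put $U=P_{1-t-k}w$. It suffices to find one of the measures above, with $x\in\mathbb L$, such that $\lambda_x(U)\ge e^{-\varepsilon d}$.

*Step 1: the signal is within reach of most points.* Define

$$G=\{U\ge\delta/2\},\qquad\Sigma=\{P_k\mathbf 1_G\ge\delta^{3b}\}.$$

For $y\in A$ we have $P_{t+k}U(y)>\delta$, and hence $P_{t+k}\mathbf 1_G(y)\ge\delta/2$. By (F4), with correlation $\sqrt{t/(t+k)}\le(1+k)^{-1/2}$,

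$$\delta^{3b}\ge\mathbb P(y+W_t\notin\Sigma,\ y+W_{t+k}\in G)\ge\big(P_t\mathbf 1_{\Sigma^c}(y)\,\delta/2\big)^b.$$

Therefore $\nu P_t(\Sigma^c)\le2\delta^2\le\beta$ for large $d$.

*Step 2: the chain spreads out.* Under $\mathbb P$, draw $\Xi$ and then run a new $(\mu_\Xi,k)$-chain up to $\zeta_n$. Each $\xi_j$ has marginal law $\nu P_t$. Set $z=J_t/d+\varepsilon_0\in[\varepsilon_0,3]$ and $N_j=\mathsf N(\xi_j|\Xi,\xi_0)$, with $N_0=0$.

Data processing gives $\mathsf I(\xi_0;\xi_{j+1}|\Xi)\le\mathsf I(\xi_0;\zeta_j|\Xi)$. Together with (4.4), this yields

$$\mathsf H(\xi_{j+1}|\Xi,\xi_0)\ge\mathsf H(\zeta_j|\Xi,\xi_0)-dkz/2.$$

By (F2), $N_{j+1}\ge e^{-kz}(N_j+k)$. Thus (4.7) gives $1/N_n\le J_t/d+2\varepsilon_0$.

Let $\rho$ be the density, with respect to $q_t$, of $\xi_n$ given $(\Xi,\xi_0)$. Lemma 4 gives

$$\mathbb E\log\rho(\xi_n)\le(\chi+\varepsilon/4)d+3\kappa.$$

*Step 3: transfer to a member of $\mathcal M$.* Define $\tilde{\mathbb P}$ and $\tilde\rho$ in the same way, with $\tilde\mu_\Xi$ in place of $\mu_\Xi$. Under $\mathbb P$, the variable $(1+\tilde\rho(\xi_n))/\rho(\xi_n)$ has mean at most $2$. By Jensen's inequality, for large $d$,

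$$\mathbb E\log(1+\tilde\rho(\xi_n))\le(\chi+\varepsilon/2)d.$$

Markov's inequality gives $\mathbb P(\tilde\rho(\xi_n)\le H)\ge2\beta$. With Step 1, the event

$$\Omega=\{\tilde\rho(\xi_n)\le H,\ \xi_n\in\Sigma\}$$

satisfies $\mathbb P(\Omega)\ge\beta$.

In the chain rule for $\mathsf{KL}(\mathbb P\|\tilde{\mathbb P})$, the initial draw contributes $\mathbb E\,\mathsf{KL}(\mu_\Xi\|\tilde\mu_\Xi)$. Each backward step contributes

$$\mathbb E\big[\mathsf{KL}(\mu_\Xi\|\tilde\mu_\Xi)-\mathsf{KL}(\mu_\Xi P_k\|\tilde\mu_\Xi P_k)\big].$$

By (4.3), the total is at most $(n+1)\varepsilon_1d$. By (F3) and the definition of $\Sigma$,

$$\tilde{\mathbb P}\big(\tilde\rho(\xi_n)\le H,\ \zeta_n\in G\big)\ge\delta^{3b}\,2^{-1/\beta}e^{-\eta d/16}\ge e^{-\eta d/4}. \tag{4.8}$$

Fix a value $\tilde\mu\in\mathcal M$ of $\tilde\mu_\Xi$ for which this lower bound holds conditionally.

*Step 4: selection of the test.* Since $1-t-k>16k$, Lemma 2 applies to $U$ along the $(\tilde\mu,k)$-chain. Call a path *bad* if

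$$|U(\zeta_n)-\psi_{\xi_0}(\zeta_0,\dots,\zeta_n)|>e^{-\eta d}.$$

The starting points $x$ for which $|x|>e^d$ or $\mathbb P_x(\text{bad})>e^{-\eta d/2}$ have total mass at most $e^{-d}+e^{-\eta d/2}$. By (4.8), some other point $x$ satisfies

$$\mathbb P_x\big(\tilde\rho(\xi_n)\le H,\ \zeta_n\in G\big)\ge\tfrac12e^{-\eta d/4}.$$

Take $\psi=\psi_x$. On this last event, every path that is not bad has $\psi\ge\delta/4$. The law of $\zeta_n$ restricted to $\{\tilde\rho(\xi_n)\le H,\ \psi\ge\delta/4\}$ is dominated both by $\lambda_x^0$ and by $Hq_tP_k=Hq_{t+k}$. Hence $\lambda_x$ has mass at least $\frac12e^{-\eta d/4}-e^{-\eta d/2}$.

On the other hand, a path with $\psi\ge\delta/4$ and $U(\zeta_n)<\delta/8$ is bad. Hence $\lambda_x(U<\delta/8)\le e^{-\eta d/2}$. Since $|U|\le1$ and $c\le\eta/48$, for large $d$ we obtain

$$\lambda_x(U)\ge\frac\delta{32}e^{-\eta d/4}-e^{-\eta d/2}\ge e^{-\eta d/3}.$$

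Finally, replace $x$ by $[x]$, keeping the same $\psi$. By (4.1), this changes $\lambda^0_x$, and hence $\lambda_x$, by at most $e^{-d}\sqrt{d/k}$ in $L_1$. Therefore $\lambda_{[x]}(U)\ge e^{-\varepsilon d}$. □

### 4.4 Proof of Theorem 2

Put $\theta=e^{-\varepsilon d}$, and keep $H$ as above. For $g\in\mathcal G$, the variables $R^{(m)}g(Y'^{(m)})$ are independent and lie in $[0,H]$. They have mean $\int gu\,\mathrm dq_1$ and second moment at most $H$. By Bernstein's inequality, all the empirical means are within $\theta/8$ of their expectations, except with probability at most

$$2|\mathcal G|\exp\big(-M\theta^2/(200H)\big)\le2\exp\big(e^{\varepsilon d}-e^{2\varepsilon d}/200\big)\le e^{-d}.$$

In that case some member of $\mathcal U$, and hence $\hat u$, has discrepancy at most $\theta/4$ in step 2 of the algorithm. It follows that $\max_g|\int g(u-\hat u)\,\mathrm dq_1|<\theta$. Proposition 1 gives

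$$\pi\big(|\widehat\phi_M-\phi_\star|>e^{-cd}\big)\le e^{-rd}.$$

Since the error is at most one everywhere, (2.1) follows. □

### 4.5 Proof of Theorem 3

We build $\mathcal A$ from many pieces which remain distinguishable at maturity. Constants depend only on $\kappa$ and $r_0$, and $\ell$ is large. Let $\ell_0=\ell-C_1\sqrt\ell$, with $C_1$ fixed below. Put

$$m=1+2\kappa\ell_0/d,\qquad\Lambda_0=m^{d/2},\qquad\beta=\kappa/m,\qquad\alpha=(m-1)(1+\beta).$$

Draw $\Theta\sim\mathcal N(0,\alpha I_d)$, then $B\sim\mathcal N(\Theta,\beta I_d)$, and let $B'=B+Z$. Then $B'\sim\mathcal N(0,(m+\kappa)I_d)$. Define

$$i_1(\theta,\cdot)=\log\frac{\mathrm d\mathcal N(\theta,(1+\beta)I_d)}{\mathrm d\mathcal N(0,(m+\kappa)I_d)},\qquad i_2(\theta,\cdot)=\log\frac{\mathrm d\mathcal N(\theta,\beta I_d)}{\mathrm d\pi}.$$

A direct computation gives

$$\mathbb E\,i_1(\Theta,B')=\log\Lambda_0,\qquad\mathbb E\,i_2(\Theta,B)=\log\Lambda_0+\ell_0.$$

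Up to an additive constant, each of these two variables is a sum of $d$ independent terms $(V^2-V'^2)/2$. Here $V,V'$ are centred and jointly Gaussian, with bounded variances and $\mathbb E(V-V')^2=O(m-1)$. Both variables therefore have variance $O(\ell)$. Choose $K=C_2\sqrt\ell$, with $C_2$ independent of $C_1$, so that each deviates from its mean by more than $K$ with probability at most $10^{-3}$.

Let $J=\lfloor\Lambda_0e^{-K}/2000\rfloor$, and draw $2J$ independent centres $\Theta_j$. Let $D_j$ be the set of points $x$ for which $j$ is the only index with $i_1(\Theta_j,x)\ge\log\Lambda_0-K$. The sets $D_j$ are disjoint, and so are the sets

$$A_j=\{P_1\mathbf 1_{D_j}\ge3/4\}.$$

Since $\mathbb E\,e^{i_1(\Theta,x)}=1$ for every $x$, a point $B'$ generated from $\Theta_j$ falls outside $D_j$ with probability at most $10^{-3}+2Je^K/\Lambda_0\le2\cdot10^{-3}$. By Markov's inequality, the corresponding point $B$ lies in

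$$A_j\cap\{i_2(\Theta_j,\cdot)\le\log\Lambda_0+\ell_0+K\}$$

with probability at least $0.99$. Fix centres for which this set has $\mathcal N(\Theta_j,\beta I_d)$-measure at least $1/2$ for $J$ of the indices, and keep only those indices. Each of them satisfies

$$\pi(A_j)\ge e^{-\ell_0-K}/(2\Lambda_0)\ge p/J,$$

provided that $C_1=2C_2+1$ and $\ell$ is large. Trim each $A_j$ to measure $p/J$, and let $\mathcal A$ be their union. Since $\Lambda_0\ge\Lambda(d,p)e^{-\kappa C_1\sqrt\ell}$, we have $J/2\ge\Lambda(d,p)e^{-C\sqrt\ell}$ for a suitable $C$.

Take $u=\sum_jb_j\mathbf 1_{D_j}$, with independent fair bits $b_j$. A call reveals at most one bit. After at most $J/2$ calls, at least half of the bits are unrevealed, and they remain independent and fair given the transcript. If $b_j$ is unrevealed and $y\in A_j$, the conditional variance of $\phi_\star(y)$ is at least $\frac14(\frac34)^2$. The Bayes risk is therefore at least $9/128$. □

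## A Least-squares bases when the rare set is known

Write $\nu=\pi(\cdot\,|\mathcal A)$, so that $\nu\le\pi/p$.

### A.1 Proof of Theorem 4(a)

Put

$$\tau=\frac\kappa{1+\kappa},\qquad a=\varepsilon(1-\tau),\qquad\theta=\frac{\tau+a}{1+a},\qquad\ell'=\log\frac1{p\delta^2}.$$

Then $\theta/(1-\theta)=\kappa+\varepsilon$. Let $\mu=\nu P_1$ and $q=\pi P_1$, identified with their densities, and set

$$G=\{x:\ |x|^2\le C(d+\ell'),\ \mu(x)\ge\delta^2q(x)\}.$$

Since $\mu\le q/p$, a large enough $C$ gives $\mu(G^c)\le2\delta^2$.

Define the contraction $\mathsf K:L_2(G,\mu)\to L_2(\nu)$ by $\mathsf Kw=P_1(w\mathbf 1_G)$. The operator $\mathsf S=\mathsf K^*\mathsf K$ is a reversible sub-Markov kernel. It draws a scenario from the posterior under $\nu$, adds $Z$, and kills the result outside $G$.

*Backward step.* Let $\lambda$ be a sub-probability measure on $G$ with a density. Its image under the posterior kernel has $\pi$-density $v=\frac{\mathrm d\nu}{\mathrm d\pi}P_1\frac{\mathrm d\lambda}{\mathrm d\mu}$. By Jensen's inequality,

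$$\int v^{1+a}\,\mathrm d\pi\le p^{-a}\int\Big(\frac{\mathrm d\lambda}{\mathrm d\mu}\Big)^a\mathrm d\lambda\le e^{a\ell'}\int\Big(\frac{\mathrm d\lambda}{\mathrm dq}\Big)^{1+a}\mathrm dq.$$

*Forward step.* Adding $Z$ produces the $q$-density $\bar v(x)=\mathbb E[v(Y)|Y'=x]$. Nelson's hypercontractive inequality [Nel73] gives $\|\bar v\|_{L_{1+a/\tau}(q)}\le\|v\|_{L_{1+a}(\pi)}$. Since $\int\bar v\,\mathrm dq\le1$, Hölder's inequality yields

$$\int\bar v^{1+a}\,\mathrm dq\le\Big(\int\bar v^{1+a/\tau}\,\mathrm dq\Big)^\tau\le\Big(\int v^{1+a}\,\mathrm d\pi\Big)^\theta.$$

For $x\in G$, let $\Phi_j(x)=\int(\mathrm d\mathsf S^j(x,\cdot)/\mathrm dq)^{1+a}\,\mathrm dq$. The two steps show that $\Phi_{j+1}\le(e^{a\ell'}\Phi_j)^\theta$. The posterior at $x\in G$ has $\pi$-density at most $e^{\ell'}/q(x)$, so $\log\Phi_1\le C(d+\ell')$. Hence, for some $n\le C\log(d+\ell')$,

$$\sup_G\log\Phi_n\le a(\kappa+\varepsilon)\ell'+1.$$

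*Counting eigenvalues.* Let $\mathsf s(x,x')$ be the symmetric density of $\mathsf S^n$ with respect to $\mu$. Write $\mathsf S^n=\mathsf S_1+\mathsf S_2$, where $\mathsf S_1$ keeps the part $\mathsf s\le H$, with

$$H=\delta^{-2}e^{(\kappa+\varepsilon)\ell'}\big(2e\,\delta^{-2n}\big)^{1/a}.$$

By Markov's inequality, the rows of $\mathsf S_2$ have mass at most $\sup_G\Phi_n\,(H\delta^2)^{-a}\le\delta^{2n}/2$. Schur's test gives $\|\mathsf S_2\|\le\delta^{2n}/2$. Also, the Hilbert–Schmidt norm of $\mathsf S_1$ satisfies $\|\mathsf S_1\|_{\rm HS}^2\le H$.

Let $\mathcal W$ be the spectral subspace of $\mathsf S$ for the interval $(\delta^2,1]$. On $\mathcal W$ we have $\|\mathsf S_1w\|\ge\delta^{2n}\|w\|/2$. Therefore $\dim\mathcal W\le4H\delta^{-4n}$, which is of the stated size.

Take $\mathcal F=\mathsf K\mathcal W$. Replacing $P_1u$ by $\mathsf Ku$ costs at most $\sqrt2\,\delta$ in $L_2(\nu)$. Projecting $u\mathbf 1_G$ on $\mathcal W$ costs at most $\delta$ more. □

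### A.2 Proof of Theorem 4(b)

Apply Proposition 1 with a rate $r'>r$ and a parameter $\varepsilon'$. Let $\mathcal G$, $c$ and $q_1$ be the corresponding objects, and let $H$ be the upper bound on the functions in $\mathcal G$. Choose $r'$ and $\varepsilon'$ so that $L:=\lceil He^{4\varepsilon'd}\rceil\le e^{\varepsilon d}\Lambda(d,p)$ for large $d$. Put

$$b=e^{-2cd}+e^{-(r'-r)d},\qquad\delta^2=10d^2(b+e^{-d}).$$

Thus $\delta$ is exponentially small.

Select $[0,1]$-valued functions $u_1,u_2,\dots$ greedily, so that each $P_1u_i$ is at distance more than $\delta$, in $L_2(\nu)$, from the span of its predecessors. It suffices to show that the selection stops before $L$ functions have been chosen.

Suppose it does not. Let $\Gamma$ be the Gram matrix of the $P_1u_i$ in $L_2(\nu)$, and let $\Gamma'$ be that of the $u_i$ in $L_2(q_1)$. Then $\det\Gamma\ge\delta^{2L}$ and $\operatorname{Trace}\Gamma'\le L$. Hence $Q=(I_L+\Gamma')^{-1}$ has determinant at least $2^{-L}$. Draw $v\sim\mathcal N(0,Q/L)$ and put $w=\sum_iv_iu_i$. By the inequality of arithmetic and geometric means,

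$$\mathbb E|P_1w|_{\mathcal A}^2=\operatorname{Trace}(Q\Gamma)/L\ge\delta^2/2. \tag{A.1}$$

Each $w(x)$ is a centred Gaussian variable with variance at most one. Its truncation $\bar w$ to $[-d,d]$ therefore satisfies $\mathbb E|w(x)-\bar w(x)|^2\le2e^{-d^2/2}$.

The covariance operator of $w$ on $L_2(q_1)$ has norm $\|Q\Gamma'\|/L\le1/L$. So each $\int gw\,\mathrm dq_1$ has variance at most $H/L\le e^{-4\varepsilon'd}$. Moreover, $|\int g(w-\bar w)\,\mathrm dq_1|\le H\|w-\bar w\|_{L_1(q_1)}$ for all $g\in\mathcal G$. A Gaussian union bound and Markov's inequality now show that, with probability at least $1-e^{-d}$, the function $\bar w/d$ satisfies the hypothesis of Proposition 1(ii). On that event, $|P_1\bar w|_{\mathcal A}^2\le d^2b$. Hence

$$\mathbb E|P_1w|_{\mathcal A}^2\le2d^2(b+e^{-d})+4e^{-d^2/2}<\delta^2/2,$$

which contradicts (A.1). □
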